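# How Many Features Does a Social Network Kernel Need?

Claude

*Autonomous unpublished manuscript*

*Dimension effective des noyaux de réseaux sociaux*

**Abstract**

The social network kernel of Sahbi and Audibert represents an image and its recursively defined context by one vector in a Hilbert space. We ask how many dimensions of that space are needed to keep all but a fraction $\varepsilon$ of the squared norm of every such vector.

For a finite visual vocabulary we prove three things. (i) This number is bounded independently of the size and degrees of the network, up to and including a critical context weight beyond which the kernel can collapse. (ii) Below that weight, its worst case grows polynomially in $1/\varepsilon$, and for weak context the exponent is given asymptotically by Otter's tree constant and its colored analogues. (iii) At the critical weight, the worst case is $\exp(\Theta(\varepsilon^{-2}))$ with two or more link types, but only $\exp(\varepsilon^{-1+o(1)})$ with one. The cost is exponential in the *size* of a random tree in the first case, and in its *height* in the second.

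**Résumé**

Nous estimons la dimension nécessaire pour approcher un noyau de réseau social, uniformément en la taille du réseau. Elle est polynomiale en $1/\varepsilon$ sous le seuil critique. Au seuil, son logarithme est d'ordre $\varepsilon^{-2}$ avec plusieurs types de liens, et $\varepsilon^{-1+o(1)}$ avec un seul.

**Keywords:** Context-Dependent Kernels, Typed Links, Low-Rank Approximation, Branching Processes, Tree Homomorphisms.

## 1. Introduction

Sahbi and Audibert (2009) compare two images through their descriptors and, recursively, through the images to which they are linked. Their social network kernel (SNK) is the limit of a normalized exponential iteration, and its distinctive ingredient is the partition of links into types. Since it is a Mercer kernel, it turns bags of neighbors of varying size into feature vectors. The authors suggest exploiting this to handle very large databases.

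The exact feature space, however, may have as many dimensions as there are images. We study how far it can be compressed, and how the answer depends on link types.

### 1.1 Background and Motivations

Convergence and positive definiteness of context-dependent kernels are treated by Sahbi and Audibert (2009) and Sahbi et al. (2011). Explicit feature maps were later obtained for a variant with a linear recursion (Sahbi, 2013; Jiu and Sahbi, 2018). Their length grows at each iteration. We know of no earlier upper or lower bound on the dimension needed by the limit of the exponential recursion.

The closest ideas come from compositional kernels. Daniely et al. (2017) sample their features by a recursive branching procedure. Liang and Tran-Bach (2020) represent them by Galton–Watson processes and compute their eigenvalues on the sphere. There the architecture is fixed, whereas here the network is part of the data. Tree expansions are also familiar from graph kernels (Mahé and Vert, 2009) and color refinement (Dell et al., 2018). We borrow two further tools: approximate inclusion–exclusion (Linial and Nisan, 1990) and the linear independence of homomorphism counts (Lovász, 2012).

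### 1.2 Goals and Contributions

(i) We expand the SNK over a Poisson Galton–Watson tree. The expansion covers the regime of the original paper and extends to a critical weight, which is larger by a factor of order the squared number of images.

(ii) With two or more link types, we determine the logarithm of the required dimension up to constants, uniformly through the critical window. For weak context we also find the leading constant, for any number of types.

(iii) With one link type, we show that the critical exponent drops from 2 to 1. The main new step shows that every likely coloring of a tree by a branching walk consists of a few blocks, on each of which color depends only on depth.

Section 2 states the results and builds the compressions. Section 3 constructs hard networks. Sections 4 and 5 discuss scope and conclude, and the appendix contains the remaining proofs.

## 2. Network-Independent Dimension

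### 2.1 Context Strength and Graph-Links

Fix $\beta>0$ and a vocabulary $\Psi$ of $q$ descriptors, also called colors. The visual kernel $k_0$ on $\Psi$ is strictly positive definite, equals 1 on the diagonal, and lies in $(0,1)$ elsewhere. Both $e^{-\|a-b\|/\beta}$ and $e^{-\|a-b\|^2/\beta}$ qualify.

A database is a finite set $\mathcal X$ with a coloring $\psi:\mathcal X\to\Psi$ and symmetric 0/1 matrices $\mathbf P_1,\dots,\mathbf P_m$, one per link type. Let $\Delta_\omega$ be the largest degree in type $\omega$. Put $\mathbf S_{x,y}=k_0(\psi(x),\psi(y))$ and $Z_0=\|\mathbf S\|_1$. The norm $\|\cdot\|_1$, the product $\circ$, exponentials and inequalities are entrywise. The SNK iteration is

$$\mathbf K^{(0)}=\frac{\mathbf S}{Z_0},\qquad \mathbf K^{(t+1)}=\frac{G(\mathbf K^{(t)})}{\|G(\mathbf K^{(t)})\|_1},\qquad G(\mathbf K)=\mathbf S\circ\exp\Big(\frac{2\alpha}{\beta}\sum_\omega \mathbf P_\omega\mathbf K\mathbf P_\omega\Big),$$

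where $\alpha\ge0$. The parameter $\zeta$ of the original paper equals $(2\alpha/\beta)\sum_\omega\Delta_\omega^2$. For $0<\ell\le1$, we say that the context has *strength at most $\ell$* if

$$\zeta\le \ell e^{-\ell}Z_0. \tag{1}$$

The original hypotheses, $\zeta e^\zeta<1$ and $Z_0\ge2$, imply (1) with $\ell=1/2$. Under (1) the iteration has a limit $\tilde{\mathbf K}$, by Proposition 1 below.

Define $r_m(\varepsilon,\ell)$ as the least $r$ such that, for every database and every $\alpha$ satisfying (1),

$$\tilde{\mathbf K}=\mathbf K_r+\mathbf E,\qquad \operatorname{rank}\mathbf K_r\le r,\qquad \mathbf E_{x,x}\le\varepsilon\tilde{\mathbf K}_{x,x}\ \text{ for all }x, \tag{2}$$

with $\mathbf K_r$ and $\mathbf E$ positive semi-definite. Equivalently, projection on some $r$-dimensional subspace loses at most a fraction $\varepsilon$ of the squared norm of each feature vector. Kernel PCA, Nyström and incomplete Cholesky approximations are all projections of this kind.

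### 2.2 Tree Expansion

Let $F$ be a finite rooted tree with ordered children. Write $|F|$ for its number of vertices, $\operatorname{ht}(F)$ for its number of generations, and $\pi(F)=\prod_v(\text{number of children of }v)!$.

Given edge types $\tau$ and vertex colors $a$, let $\hom(F,\tau,a;x)$ count the homomorphisms into the database that preserve types and colors and send the root to $x$. Choose unit vectors $e_a$ with $\langle e_a,e_b\rangle=\prod_vk_0(a_v,b_v)$.

**Proposition 1** *Under (1), the iteration converges. Put $Z=\|G(\tilde{\mathbf K})\|_1$, $k=Z\tilde{\mathbf K}$ and $\theta=2\alpha/(\beta Z)$. Then $\mathbf S\le k\le e^\ell\mathbf S$, and*

$$k(x,y)=\sum_{F,\tau}\frac{\theta^{|F|-1}}{\pi(F)}\Big\langle\sum_a\hom(F,\tau,a;x)e_a,\ \sum_a\hom(F,\tau,a;y)e_a\Big\rangle. \tag{3}$$

**Proof** Deferred to the appendix. ■

Let $T$ be the Galton–Watson tree with Poisson($\ell$) offspring, and let $\gamma=\zeta/Z\le\ell e^{-\ell}$. The sum $\sum_a\hom(F,\tau,a;x)$ is at most the product of $\Delta_{\tau(f)}$ over the edges $f$. Hence the total contribution of $F$ to (3) is at most

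$$w_F:=\gamma^{|F|-1}/\pi(F)\le e^\ell\,\mathbb P(T=F). \tag{4}$$

Moreover $1\le k(x,x)\le e^\ell$. If (2) holds, Weyl's inequality shows that the decreasing eigenvalues of $k$ restricted to any $n$ images satisfy

$$\sum_{i>r}\lambda_i\le e^\ell\varepsilon n. \tag{5}$$

### 2.3 Solution

Set

$$\xi=\frac1{1-\ell+\varepsilon},\qquad \Lambda=\log\Big(2+\frac{1-\ell}{\varepsilon}\Big),\qquad L=\log\frac1\varepsilon .$$

**Proposition 2** *Let $q\ge2$ and $\ell_0>0$. There are $c,C,\varepsilon_0>0$, depending only on $k_0,m,\ell_0$, such that for $\ell_0\le\ell\le1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\xi^2\Lambda\le\log r_m(\varepsilon,\ell)\le C\,\xi^2\Lambda\qquad(m\ge2), \tag{6}$$

$$c\,\xi\Lambda\le\log r_1(\varepsilon,\ell)\le C\,\xi\Lambda\min(\xi,L^5). \tag{7}$$

For fixed $\ell<1$, both lines give $\log r_m=\Theta(\log(1/\varepsilon))$. At $\ell=1$ they give

$$r_1=\exp(\varepsilon^{-1+o(1)}),\qquad r_m=\exp(\Theta(\varepsilon^{-2}))\quad(m\ge2).$$

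Now let $t_n$ count the isomorphism classes of typed, colored rooted trees with $n$ edges and a prescribed root color, and put $A=\limsup t_n^{1/n}$. This constant depends only on $qm$. For $qm=1$ it is the constant $2.9557\ldots$ of Otter (1948).

**Proposition 3** *Let $q,m\ge1$ and $1<A'<A$. There is $C=C(k_0,m,A')$ such that for every $0<\ell<1$,*

$$\frac{\log A'}{\log(1/\ell)+C}\le\liminf_{\varepsilon\to0}\frac{\log r_m(\varepsilon,\ell)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log r_m(\varepsilon,\ell)}{\log(1/\varepsilon)}\le\frac{\log A}{\log(1/\ell)-1+\ell}.$$

*In particular, both limits are asymptotic to $\log A/\log(1/\ell)$ as $\ell\to0$.*

**Proof** Deferred to the appendix. ■

The two scales in Proposition 2 are quantiles of the size and height of $T$.

**Lemma 4** *Let $\ell_0\le\ell\le1$ and $\varepsilon\le1/4$. The probabilities $\mathbb P(|T|\ge b\xi^2\Lambda)$ and $\mathbb P(\operatorname{ht}(T)\ge b\xi\Lambda)$ are both at least $4\varepsilon$ for some small constant $b>0$, and both at most $\varepsilon/22$ for some large constant $b$. These constants depend only on $\ell_0$. Also $\xi\Lambda\ge cL$.*

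**Proof** Deferred to the appendix. ■

### 2.4 Compressing the Hilbert Space

For the one-type bound, consider any Markov chain with colored states. Its *branching walk* on $F$ starts from a state $x$ at the root and takes an independent step along each edge. Let $p_x(F,a)$ be the probability that it produces the coloring $a$.

Given $a$, the *word* $W(v)$ lists the colors from the root to $v$. Two words *conflict* if neither is a prefix of the other. Conflict persists when either word is extended.

Scan $F$ in depth-first order, and open a new *block* whenever the current word conflicts with a word of the current block. The words of a block are then prefixes of its longest word. The *code* of $a$ lists, for each block, its starting position in the scan and its longest word. Given $F$, the code determines $a$.

**Lemma 5** *If $a$ has $j$ blocks, then $p_x(F,a)\le4^{-(j-1)/3}$.*

**Proof** Choose a vertex with the longest word in each block. This gives $v_1<\dots<v_j$ in depth-first order, with consecutive words in conflict. We show by induction that, for any such sequence, the walk reads all the words $W(v_i)$ with probability at most $4^{-(j-1)/3}$. This is trivial for $j\le1$.

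For $j\ge2$, choose $i$ so that the last common ancestor $u$ of $v_i$ and $v_{i+1}$ is as deep as possible. Since their words conflict, these vertices lie in the subtrees of two different children of $u$. Those subtrees contain no other chosen vertex. Indeed, subtrees are intervals of the depth-first order, so such a vertex would yield a consecutive pair with a deeper common ancestor.

Condition on all states outside the two subtrees. The paths from $u$ to $v_i$ and to $v_{i+1}$ carry independent copies of one chain with the same initial state. They must read conflicting words, and these are disjoint events for a single copy. The conditional probability is therefore at most $1/4$.

Delete $v_i$ and $v_{i+1}$. If $v_{i-1}$ and $v_{i+2}$ both exist and their words do not conflict, also delete the one with the shorter word, breaking ties arbitrarily. At least $j-3$ vertices remain, and consecutive words still conflict. Induction gives the bound $\frac14\,4^{-(j-4)/3}=4^{-(j-1)/3}$. ■

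**Proof** [Upper bounds in Proposition 2] Put $\delta=\varepsilon/22$. By Lemma 4, choose integers $N=O(\xi^2\Lambda)$ and $H=O(\xi\Lambda)$, both at least 2, such that $\mathbb P(|T|>N)$ and $\mathbb P(\operatorname{ht}(T)>H)$ are at most $\delta$.

For any $m$, keep the terms of (3) with $|F|\le N$. Their sum has rank at most $(4qm)^N$. By (4), the positive semi-definite remainder has diagonal at most $e\delta$. Thus $\log r_m\le C\xi^2\Lambda$.

Now let $m=1$. We may assume $\Delta_1\ge1$, since otherwise $k$ has rank at most $q$. Consider the chain that moves to each neighbor with probability $1/\Delta_1$, and otherwise moves to an absorbing state with a new color. By (3), a feature map for $k$ is

$$\phi(x)=\bigoplus_F\sqrt{w_F}\sum_a p_x(F,a)e_a ,$$

where $a$ ranges over colorings by $\Psi$. Call $F$ *small* if $|F|\le N$ and $\operatorname{ht}(F)\le H$. The other trees carry squared norm at most $2e\delta$. Note that $\log N$ and $\log H$ are $O(L)$.

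*Step 1: unlikely colorings are negligible.* Let $\kappa<1$ be the largest off-diagonal value of $k_0$. Choose an integer $g=O(L)$ with $\kappa^g\le\delta$, and set $\eta=\delta(Nq)^{-g}$. At most $(Nq)^g$ colorings of a small tree lie within Hamming distance $g$ of a given one. So for any set $\mathcal A$ of colorings with $p_x(F,a)\le\eta$,

$$\Big\|\sum_{a\in\mathcal A}p_x(F,a)e_a\Big\|^2\le\eta(Nq)^g+\kappa^g\le2\delta. \tag{8}$$

*Step 2: likely colorings have few codes.* By Lemma 5, a coloring with $p_x(F,a)>\eta$ has at most $j=\lceil1+3\log_4(1/\eta)\rceil=O(L^2)$ blocks. Let $\mathcal C$ consist of all lists of at most $j$ pairs, each made of a position in $\{1,\dots,N\}$ and a word of length at most $H$. Then

$$|\mathcal C|\le(1+Nq^{H+1})^j .$$

Let $\mathcal C_x\subset\mathcal C$ consist of the lists each of whose words is read by the chain from $x$ with probability greater than $\eta$. There are at most $1/\eta$ such words of each length. Therefore

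$$|\mathcal C_x|\le M:=(1+NH/\eta)^j,\qquad\log M=O(L^4).$$

Every coloring of a small tree with $p_x(F,a)>\eta$ has its code in $\mathcal C_x$.

*Step 3: separating $x$ from $F$.* Rescaling a Chebyshev polynomial to $[1,N]$ gives a polynomial $Q$ of degree $d$ with $Q(0)=1$ and $|Q|\le2e^{-2d/\sqrt N}$ on $[1,N]$. Take $d=O(\sqrt N L^4)$ so that this bound is at most $\sqrt\delta/M$.

Let $Y$ count the vertices of $F$ at which the branching walk disagrees with $a$. Then $p_x(F,a)=\mathbb P(Y=0)$, so

$$|p_x(F,a)-\mathbb E\,Q(Y)|\le\sqrt\delta/M. \tag{9}$$

Write $Q(Y)=\sum_{i\le d}c_i\binom Yi$. Then $\mathbb E\,Q(Y)$ is the sum, over vertex sets $V$ with $|V|\le d$, of $c_{|V|}$ times the probability of disagreement at every vertex of $V$.

List $V$ in depth-first order. Its *pattern* records the depths of its vertices, their colors under $a$, and the depths of the last common ancestors of consecutive vertices. The pattern determines the marked subtree spanned by $V$ and the root. Hence, for given $x$, it determines the disagreement probability. Grouping by patterns $\sigma$ gives

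$$\mathbb E\,Q(Y)=\sum_\sigma u_\sigma(x)\,n_\sigma(F,a),$$

where $n_\sigma(F,a)$ counts the sets of pattern $\sigma$, and $u_\sigma(x)$ does not depend on $(F,a)$. There are at most $(1+qH^2)^d$ patterns.

*Step 4: the subspace.* For $\iota\in\mathcal C$ and each pattern $\sigma$, define

$$z_{\iota,\sigma}=\bigoplus_{F\text{ small}}\sqrt{w_F}\sum_{a\text{ with code }\iota}n_\sigma(F,a)e_a .$$

These vectors do not depend on $x$, and each inner sum has at most one term. Approximate $\phi(x)$ by $\sum_{\iota\in\mathcal C_x}\sum_\sigma u_\sigma(x)z_{\iota,\sigma}$.

On a small tree, the omitted colorings satisfy (8), and the at most $M$ retained colorings satisfy (9). The error on that tree has norm at most $\sqrt{w_F}(\sqrt{2\delta}+\sqrt\delta)$. Since $\sum_Fw_F\le e$, the total squared error is at most $6e\delta+2e\delta\le\varepsilon$. Finally,

$$\log r_1\le j\log(1+Nq^{H+1})+d\log(1+qH^2)=O(HL^2+\sqrt NL^5)=O(\xi\Lambda L^5).\qquad■$$

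## 3. Hard Networks

### 3.1 Databases and Settings

We first show that $\gamma$ can be brought arbitrarily close to $\ell e^{-\ell}$. Start with $n$ images and at least one link. Add isolated images, and choose $\alpha$ to give equality in (1). Entries of $k$ involving an isolated image equal those of $\mathbf S$, so $Z-Z_0\le(e-1)n^2$. As more images are added, $Z_0\to\infty$ and $\gamma\to\ell e^{-\ell}$. We call this *padding*.

Let $s=\min(m,2)$. Pick two colors and name them $\pm1$. On these colors, $k_0(z,z')=1-p+pzz'$ for some $p\in(0,1/2)$.

Fix $h\ge2$, and let $\Gamma$ be the set of sequences over $\{1,\dots,s\}$ of length at most $h$. In a typed rooted tree, the *position* of a vertex is the sequence of types leading to it from the root.

For each $z\in\{\pm1\}^\Gamma$, build a tree of depth $h$ with root $x_z$, in which every vertex above the last level has $B$ children of each of the $s$ types. Color each vertex by the value of $z$ at its position. The database is the padded disjoint union of these trees.

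### 3.2 Spectrum

**Proof** [Lower bounds in Proposition 2] Here $\theta=\gamma/(s(B+1)^2)$. A typed tree $F$ of depth at most $h$ has $B^{|F|-1}$ homomorphisms rooted at $x_z$ that only move downward, and they all induce the same coloring. A deeper tree has none. In either case there are at most $(B+1)^{|F|-1}-B^{|F|-1}$ other homomorphisms.

Give the edges of $T$ independent uniform types in $\{1,\dots,s\}$. Let the padding and then $B$ tend to infinity. By (3), (4) and dominated convergence,

$$k(x_z,x_{z'})\to e^\ell\,\mathbb E\Big[\mathbb 1_{\{\operatorname{depth}T\le h\}}\prod_{v\in T}\big(1-p+p\,z_{\operatorname{pos}(v)}z'_{\operatorname{pos}(v)}\big)\Big].$$

Mark each vertex independently with probability $p$, and let $O$ be the set of positions with an odd number of marks. The product above is the conditional expectation of $\prod_{i\in O}z_iz'_i$. So the Walsh characters diagonalize the limiting matrix, with eigenvalues

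$$2^{|\Gamma|}e^\ell\,\mathbb P(\operatorname{depth}T\le h,\ O=U),\qquad U\subset\Gamma.$$

Put $r=r_m(\varepsilon,\ell)$. Inequality (5) passes to the limit, so all but the $r$ largest of these probabilities sum to at most $\varepsilon$.

Let $R$ be the number of positions occupied by $T$. Given the typed tree, these positions belong to $O$ independently, each with probability in $[p,1/2]$. No value of $O$ therefore has conditional probability above $(1-p)^R$. Letting $h\to\infty$, we get, for every $j\ge0$,

$$\varepsilon\ge\mathbb P(R\ge j)\big(1-r(1-p)^j\big).$$

Thus

$$\mathbb P(R\ge j)\ge2\varepsilon\quad\Longrightarrow\quad\log r\ge pj-\log2. \tag{10}$$

For $s=1$ we have $R=\operatorname{ht}(T)$, and Lemma 4 gives the lower bound in (7). The term $\log 2$ is absorbed for small $\varepsilon$, since $\xi\Lambda\ge cL$.

For $s=2$, condition on $|T|=n$. The shape of $T$ is then that of a uniform rooted labeled tree (Pitman, 1998). Such a tree contains a prescribed path of $d$ edges with probability $(d+1)n^{-d}$ (Moon, 1970). On average it therefore has at most $(d+1)n$ ordered pairs of vertices at distance $d$.

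Two vertices can share a position only if their distance is even, say $2i$, and they then do so with probability at most $2^{-i}$. The expected number of ordered pairs sharing a position, diagonal pairs included, is at most

$$n\sum_{i\ge0}(2i+1)2^{-i}=6n .$$

With probability at least $1/2$ there are at most $12n$ such pairs, and then $R\ge n/12$ by Cauchy–Schwarz. Lemma 4 now gives $\mathbb P(R\ge c\xi^2\Lambda)\ge2\varepsilon$, and (10) proves the lower bound in (6). ■

## 4. Discussion

**Link types and descriptors.** At critical strength, a larger visual vocabulary cannot replace a second link type. Suppose that every two-type kernel were proportional to a principal submatrix of a one-type kernel, of strength at most 1, over some fixed finite vocabulary. It would inherit the upper bound (7), contradicting (6).

**The critical weight.** Take two linked images of the same color, together with any number of isolated images. The four entries indexed by the linked pair stay equal throughout the iteration. At a limit, their value in $k$ is $e^h$, where $he^{-h}=\zeta/Z$. This forces $Z\ge e\zeta$. If $\zeta=bZ_0$ with $b>1/e$, these four entries carry at least a fraction $1-1/(eb)$ of the whole kernel, however large the database. So $\ell=1$ is exactly where such a collapse becomes possible.

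**Finitely many iterations.** The iterate $\mathbf K^{(t)}$ has a similar expansion over trees of depth at most $t$, with weights at most $e^\ell\,\mathbb P(T=F)$. The isomorphism classes of such trees grow subexponentially in number, because taking multisets preserves convergence of a generating function in the unit disk. For fixed $t$ and $\ell<1$, truncation at $O(L)$ vertices thus needs only $\varepsilon^{-o(1)}$ features. The power law appears only at the fixed point.

**Continuous descriptors.** Estimate (6) also holds for the Gaussian kernel on a bounded subset of $\mathbb R^d$ with at least two points. The lower bound used only two colors.

For the upper bound, take $N=O(\xi^2\Lambda)$ as before, enlarged so that $N\ge\log(2e/\varepsilon)$. On each typed tree with $|F|\le N$, truncate the Taylor series of $\exp(2\langle a,b\rangle/\beta)$ at degree $CN$. This leaves rank at most $2^{(d+C)N}$ for each of at most $(4m)^N$ trees. Each remainder is positive semi-definite, and its diagonal is a Poisson tail bounded by $e^{-N}$ for large $C$. By (4), the additional loss is at most $\varepsilon/2$.

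**Scope.** The lower bounds concern the worst image of the worst database, and Section 3 uses large degrees. They apply to projections as in (2), and not to random features with an indefinite error. Outside the original contraction regime, $\tilde{\mathbf K}$ is the limit of the iteration; we do not claim that it minimizes the original energy.

## 5. Conclusion

Up to the critical context weight, social network kernels have approximate feature maps whose length is independent of the database. That length is governed by the size of a Galton–Watson tree when there are several link types, and by its height, up to logarithmic factors in the exponent, when there is one. Two questions remain: whether the factor $L^5$ in (7) can be removed, and whether the one-type bound extends to continuous descriptors.

## Appendix

**Proof** [Proof of Proposition 1] Assume $\zeta>0$, the other case being trivial. For a matrix $h$, put

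$$\mathbf K_h=\frac{\mathbf S\circ e^h}{\|\mathbf S\circ e^h\|_1},\qquad \Theta(h)=\frac{2\alpha}\beta\sum_\omega\mathbf P_\omega\mathbf K_h\mathbf P_\omega .$$

Then $\mathbf K^{(t)}=\mathbf K_{\Theta^t(0)}$. For $0\le h\le\ell$, condition (1) gives $h_-\le\Theta(h)\le\ell$, where $h_-=e^{-\ell}\Theta(0)\ne0$. After one step, the iterates therefore stay in the box $[h_-,\ell]$. On this box,

$$\Theta(h)\le\ell':=\ell Z_0/\|\mathbf S\circ e^{h_-}\|_1<1 .$$

The derivative of $\mathbf K_h$ in a direction $g$ is $\mathbf K_h\circ(g-\bar g)$, where $\bar g$ is the mean of $g$ under $\mathbf K_h$. So the entries of the derivative of $\Theta$ lie in $[\ell'(\min g-\bar g),\ \ell'(\max g-\bar g)]$. Both its oscillation and its supremum norm are at most $\ell'(\max g-\min g)$. This is a contraction estimate in Hilbert's projective metric, as in Birkhoff (1957). Successive differences decay geometrically, so $\Theta^t(0)$ converges to some $\tilde h\in[0,\ell']$, and $k=\mathbf S\circ e^{\tilde h}$.

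The monotone map $U(h)=\theta\sum_\omega\mathbf P_\omega(\mathbf S\circ e^h)\mathbf P_\omega$ fixes $\tilde h$. It preserves $[0,\tilde h]$ and is $\ell'$-Lipschitz there in the supremum norm. Hence $U^t(0)\to\tilde h$.

Expand each exponential, reading its term of degree $i$ as an ordered list of $i$ children with weight $1/i!$. By induction, $\mathbf S\circ\exp U^t(0)$ is the part of (3) with depth at most $t$. Let $t\to\infty$. ■

**Proof** [Proof of Lemma 4] Put $\mu=1-\ell$. The Borel law (Pitman, 1998) and Stirling's formula give

$$\mathbb P(|T|=n)=\frac{e^{-\ell n}(\ell n)^{n-1}}{n!}\asymp n^{-3/2}e^{-In},\qquad I=\ell-1-\log\ell\asymp\mu^2. \tag{11}$$

The probabilities $u_n=\mathbb P(\operatorname{ht}(T)>n)$ satisfy $u_0=1$ and $u_{n+1}=1-e^{-\ell u_n}$. For $y>0$ we have $(1-e^{-y})^{-1}-y^{-1}\in[1/2,1]$. Hence $1/u_n$ is within a factor 2 of $\sum_{i=0}^n\ell^{-i}$, which lies between $(n+1)\ell^{-n/2}$ and $(n+1)\ell^{-n}$.

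Write $X_1=\operatorname{ht}(T)$ and $X_2=|T|$. These estimates give, for $\nu\in\{1,2\}$ and $t\ge1$,

$$ct^{-1}e^{-C(\mu t)^\nu}\le\mathbb P(X_\nu\ge t^\nu)\le Ct^{-1}e^{-c(\mu t)^\nu}.$$

Take $t^\nu=b\xi^\nu\Lambda$, and note that $1/\xi=\varepsilon(e^\Lambda-1)$ and $\Lambda\ge\log2$.

For small $b$, use $\mu\xi\le1$. The lower bound is then at least $c'\varepsilon b^{-1/\nu}$. If $t<1$, the probability is 1.

For large $b$, use $\mu\xi\ge1/2$ when $\mu\ge\varepsilon$, and $e^\Lambda\le3$ otherwise. The upper bound is then at most $C'\varepsilon b^{-1/\nu}$. This proves both quantile statements.

Finally, if $\mu\ge\sqrt\varepsilon$, then $\Lambda\ge L/2$ and $\xi\ge1/2$. Otherwise $\xi\ge1/(2\sqrt\varepsilon)$. In both cases $\xi\Lambda\ge cL$. ■

**Proof** [Proof of Proposition 3] *Upper bound.* Homomorphism counts depend only on isomorphism classes. The part of (3) with $|F|\le N$ therefore has rank at most $q\sum_{n<N}t_n\le A^{N+o(N)}$. By (4) and (11), the remainder has diagonal $O_\ell(e^{-IN})$. Take $N=L/I+O_\ell(1)$.

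*A rich family of trees.* Fix one color and one type, and call them plain. Give a plain root $j$ plain children, joined by plain edges, and let each child carry an arbitrary typed, colored tree with $n$ edges. This produces $J\ge t_n^j/j!$ non-isomorphic trees $F_1,\dots,F_J$, each with $b=j(n+1)$ edges and depth at most $h=n+1$. Choosing $j$ large and then $n$ suitably large, we obtain

$$\log J\ge(b+h)\log A'.$$

Constants below may depend on this family, but not on $\ell$ or on the integer $t$ introduced later.

*Gadgets.* In $F_i$, replace each non-root vertex $v$ by $n_v\ge1$ copies, and each edge by a complete bipartite graph of the same type. Attach two plain paths of $h$ edges to the root. The number of rooted homomorphisms from $F_{i'}$ to this gadget is a polynomial in the $n_v$. Its coefficient of $\prod_vn_v$ counts the isomorphisms from $F_{i'}$ to $F_i$.

The $J$ counting functions are therefore linearly independent on gadgets. Choose gadgets $G_1,\dots,G_J$ for which the matrix $\mathbf M_{ij}=\hom(F_i,G_j)$ is invertible.

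*The database.* For each $(j_1,\dots,j_t)\in\{1,\dots,J\}^t$, take a plain path with $(t+1)h$ edges. For $1\le s\le t$, glue the root of $G_{j_s}$ at distance $sh$ from the start, identifying its two attached paths with the adjacent path segments. Add plain leaves at the far end until its degree is a constant $\Delta_*$ exceeding all other degrees. Pad the disjoint union of these components, so that $\theta\ge c\ell$.

*Test trees.* Take a plain path of the same length, rooted at its start. Glue $F_{i_s}$ at distance $sh$, and add $d\in\{0,\dots,\Delta_*\}$ plain leaves at the end. List the path child first at each vertex, so that different choices give different ordered trees.

Combine their homomorphism counts over $d$, using the coefficients of the polynomial that equals 1 at $\Delta_*$ and 0 at $0,\dots,\Delta_*-1$. This keeps only the homomorphisms sending the end of the path to the far end of the component. When the root is sent to a start vertex, the path must then follow the unique geodesic. The value of the combination is therefore $\prod_s\mathbf M_{i_sj_s}$.

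Applying $(\mathbf M^{-1})^{\otimes t}$ shows that the matrix of test-tree counts at the $J^t$ start vertices has a left inverse of norm at most $C^t$.

*Conclusion.* Let $\lambda>0$ be the least eigenvalue of $k_0$. For each $F$, the Gram matrix of the $e_a$ has least eigenvalue $\lambda^{|F|}$. By (3), $k$ dominates, in the semi-definite order, the sum of the rank-one kernels of the test-tree counts with weights $\lambda^{|F|}\theta^{|F|-1}/\pi(F)$.

Test trees have bounded degrees and $t(b+h)+O(1)$ edges. So the least eigenvalue of $k$ on the start vertices is at least $C^{-t}\ell^{\,t(b+h)+C}$. By (5), after enlarging $C$,

$$\varepsilon<C^{-t}\ell^{\,t(b+h)+C}\quad\Longrightarrow\quad r_m(\varepsilon,\ell)\ge J^t .$$

Taking the largest such $t$ and letting $\varepsilon\to0$ proves the lower bound. ■
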